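# A Short Proof of the Guarantees for Temporal Triangle Counting in Streaming with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** STEP, an algorithm of Venturin, Sarpe and Vandin, estimates all eight temporal triangle counts in one pass over a stream. It stores the edges that a predictor declares heavy and samples the others. The original proof of its main guarantee treats several classes of triangles and of overlaps separately. It also assumes that the eight counts are comparable and that light edges lie in few triangles.

We give a short proof with a single covariance bound and neither assumption. The proof works for every predictor and removes the number of edges per time window from the variance bound. It also shows that the exponent left unspecified in the accuracy guarantee can always be $1/4$, which is optimal.

## 1 Introduction

*Temporal triangles* are triples of interactions among three vertices that occur in a prescribed order within a short time [8]. Large temporal graphs are often too big to store, which motivates estimating their triangle counts from a small sample of the edge stream. Sampling becomes inaccurate when it misses an edge that lies in many triangles. The STEP algorithm of Venturin, Sarpe and Vandin [9] uses a *predictor* to retain such edges.

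The main result on STEP [9, Theorem 1] gives a sampling probability at which all eight estimates are accurate, together with the resulting memory bound. Its proof divides the triangles into three classes and computes covariances according to how two triangles overlap. It bounds the number of overlaps of each kind by sums of squared edge weights, and then recombines the variances. A last step invokes an empirical relation between edge weights and triangle counts.

**Main contributions.** We show that none of these steps is needed. The algorithm is unchanged.

1. We prove the theorem by bounding every nonzero covariance by the same quantity. The only probabilistic tools are Chebyshev's inequality and the union bound.
2. We replace the empirical relation with an inequality valid on every stream. This yields explicit constants for arbitrary predictors.
3. We give two examples showing that the exponent $1/4$ and the memory charged to heavy edges cannot be improved in general. The main proof does not use them.

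## 2 Preliminaries

We work in the model of [9].

**Definition 1.** A *temporal graph* $G=(V,E)$ has a finite set $E$ of directed edges $(u,v,t)$, where $u\ne v$ are vertices and $t\in\mathbb R^+$ is a timestamp.

**Definition 2** ([8]). A *temporal triangle* is a triangle whose three sides are directed and linearly ordered. Up to isomorphism there are eight, denoted $T_1,\dots,T_8$. For $\delta>0$, a *$\delta$-instance* of $T_i$ is a time-ordered triple $\Delta=\langle e,f,g\rangle$ of edges of $G$ that forms a copy of $T_i$ and whose timestamps differ by at most $\delta$.

Let $\mathcal T_i$ be the set of $\delta$-instances of $T_i$, and write $N_i=|\mathcal T_i|$ and $N=\min_i N_i$. The sampling condition of [9] divides by each count, so we take $N\ge1$. A type with no instances is estimated exactly and can be left out.

The *weight* $W(e)$ is the number of $\delta$-instances, of all types, that contain $e$. We write $m_\delta$ for the largest number of edges in a closed time interval of length $\delta$.

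**Streaming model.** Each edge is seen once, and timestamps are strictly increasing. As in [9], memory is measured in stored edges. A bound on *expected memory* is a bound on the expected number of stored edges that holds at every step.

**Computational problem.** Given $\varepsilon>0$, the goal is to output $c_1,\dots,c_8$ such that

$$
\mathbb P\big[\exists\, i\in[8]:\ |c_i-N_i|\ge\varepsilon N_i\big]\le \tfrac13. \tag{1}
$$

Asymptotic statements refer to $m_\delta\to\infty$ with $\varepsilon=O(1)$.

## 3 STEP algorithm

We outline the argument (Section 3.1), recall the algorithm (Section 3.2), and state the guarantees (Section 3.3). All proofs are in Appendix A and use no result of [9].

### 3.1 Overview

The estimate $c_i$ is a sum of $N_i$ terms, each with mean $1$ and values in $[0,p^{-2}]$, where $p$ is the sampling probability. If each term is correlated with at most $D$ terms, the variance is at most $p^{-2}N_iD$. There is no need to know which edges two triangles share, or how many.

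A good predictor makes $D$ small. For any predictor, $D\le N_i$ trivially, and $D\le4m_\delta^2$ because triangles are local in time. The geometric mean of these two bounds is enough for the theorem.

### 3.2 Algorithm description

A *predictor* labels each edge *heavy* or *light*. Given $p\in(0,1]$, STEP starts with $c_1=\dots=c_8=0$ and no stored edges. When an edge $g$ arrives at time $t$, it does the following.

1. It deletes the stored edges with timestamp less than $t-\delta$.
2. For each $i$ and each stored pair $e,f$ with $\langle e,f,g\rangle\in\mathcal T_i$, it adds $p^{-\ell}$ to $c_i$. Here $\ell$ is the number of light edges among $e$ and $f$.
3. It stores $g$ if $g$ is heavy. If $g$ is light, it stores $g$ with probability $p$, using an independent coin.

This is Algorithm 1 of [9], with the rescaling done at each increment instead of at the end. The output is the same.

### 3.3 Analysis

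Fix the stream and the labels, so that only the coins are random.

**Unbiasedness.** Define independent random variables of mean $1$ by

$$
Z_e=\begin{cases}1&\text{if $e$ is heavy,}\\ 1/p&\text{if $e$ is light and is sampled,}\\ 0&\text{otherwise.}\end{cases}
$$

For an instance $\Delta=\langle e,f,g\rangle$, let $Y_\Delta=Z_eZ_f$.

**Lemma 1.** *We have $c_i=\sum_{\Delta\in\mathcal T_i}Y_\Delta$, where $\mathbb E[Y_\Delta]=1$ and $0\le Y_\Delta\le p^{-2}$. In particular, $\mathbb E[c_i]=N_i$.*

**Embedding predictions.** Let $\rho$ be the largest weight of a light edge, with $\rho=0$ if there is none. This is the only feature of the predictor that enters the variance bound.

**Lemma 2.** *For every predictor and every $i\in[8]$,*

$$
\operatorname{Var}[c_i]\le 2p^{-2}N_i\,\min\big\{\rho,\ m_\delta\sqrt{N_i}\big\}.
$$

*Perfect predictor.* The *ranking predictor* of [9] sorts the edges by non-increasing weight and declares the first $K$ heavy. For this predictor, $\rho$ is the weight $\rho_K$ of the edge in position $K+1$.

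For $\gamma\in(0,\frac12)$, put

$$
p_\gamma=\frac{7\sqrt{m_\delta}}{\varepsilon N^{1/2-\gamma}},
\qquad
M_\gamma=\frac{m_\delta^{3/2}}{\varepsilon N^{1/2-\gamma}}.
$$

**Theorem 1.** *Let $\varepsilon>0$. Run the one-pass algorithm STEP on a stream with the ranking predictor, or any other predictor, that declares $K=o(m_\delta)$ edges heavy. There exists $\gamma\in(0,\frac12)$ such that:*

*(a) if $p\ge p_\gamma$, then (1) holds;*

*(b) if $p=O(p_\gamma)$, then the expected memory is $O(M_\gamma)$.*

*More precisely, (a) holds for every $\gamma\in(0,\frac12)$ satisfying*

$$
\gamma\ge\tfrac14\qquad\text{or}\qquad \rho\le m_\delta N^{2\gamma}. \tag{2}
$$

*The expected memory is always at most $pm_\delta+K$, so (b) holds for every $\gamma$ with $K=O(M_\gamma)$.*

This is [9, Theorem 1] with $C=7$, since $p\ge p_\gamma$ says exactly that $p\ge 7\sqrt{m_\delta}/(\varepsilon N_i^{1/2-\gamma})$ for all $i$. As in the original proof, the memory bound concerns $p$ of the order of this threshold. Three points of comparison deserve mention.

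- *The counts.* The eight counts are assumed in [9] to be within constant factors of each other. In that case any $N_i$ can replace $N$ in $M_\gamma$. Our proof does not need the assumption.
- *The exponent.* In [9], $\gamma$ depends on the input. The proof posits $\rho_K=N_i^{\gamma'}$ with $\gamma'\ll1$, which allows $\gamma=\gamma'/2$. The second alternative in (2) recovers this exponent with a factor of order $m_\delta$ to spare. The first alternative holds on all inputs.
- *The heavy edges.* The original proof also reaches $O(M_\gamma+K)$, and then drops $K$. If $K>M_\gamma$, this can be justified by increasing $\gamma$ until $M_\gamma=K$. The resulting threshold is $p_\gamma=7K/m_\delta=o(1)$, so the memory remains sublinear in $m_\delta$.

The two terms in Lemma 2 immediately give the following.

**Corollary 1.** *With the ranking predictor, $\operatorname{Var}[c_i]\le2p^{-2}\rho_KN_i$. With no heavy edges, $\operatorname{Var}[c_i]\le2p^{-2}m_\delta N_i^{3/2}$.*

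The corresponding bounds in [9, Corollary 1] are $O(p^{-2}\rho_Km_\delta N_i)$ and $O(p^{-2}m_\delta N_i^2)$.

*Noisy predictor.* The $\alpha$-noisy predictor of [9] shuffles positions $K-\alpha,\dots,K+\alpha$ of the ranking before selecting the first $K$ edges. Let $\nabla_\alpha$ be $\alpha+1$ times the largest difference between consecutive weights in the true ranking. Every light edge has true position at least $K-\alpha$, so $\rho\le\rho_K+\nabla_\alpha$.

The shuffle is independent of the coins. Conditioning on it shows that Theorem 1 holds with $\rho_K+\nabla_\alpha$ in place of $\rho$. In particular, for $\gamma\ge1/4$ the additional factor $\sqrt{\nabla_\alpha}$ in [9, Theorem 2] is unnecessary.

**Limits of the guarantees.** If one wants an exponent independent of the input, Theorem 1 gives $\gamma=1/4$ and expected memory $O(M_{1/4}+K)$. The exponent cannot be lowered, and the term $K$ cannot be removed.

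**Proposition 1.** *The following hold even for the ranking predictor, with $K=o(m_\delta)$, $\varepsilon=1/2$ and eight equal counts.*

*(i) For each fixed $\gamma<1/4$, statement (a) fails on some streams, whatever constant replaces $7$.*

*(ii) For each fixed $\gamma<1/2$, there is a family of streams on which the expected memory is not $O(M_\gamma)$, for any choice of $p$.*

## 4 Related work

**Temporal motif and triangle counting.** The notion of temporal motif used here is due to Paranjape, Benson and Leskovec [8]. Wang et al. [10] study a different edge-sampling estimator and bound its variance by $(1-p)N_i^2/p$. Their running-time analysis uses the elementary count of edge tuples near a given edge that we use in Lemma 2. The STEP algorithm, its unbiasedness, the two predictor models and the form of Theorem 1 are due to Venturin, Sarpe and Vandin [9].

**Algorithms with predictions in static graphs.** Chen et al. [3, Theorem 1.2] store predicted heavy edges, sample the light ones, and keep three counters. Their proof is the model for that of [9]. Boldrin and Vandin [2, Proposition 4.5] work with a storage probability for each edge, much as in Lemma 1. They compare the variance under an arbitrary predictor with that of a sampler without predictions.

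**Second-moment arguments.** The variables $Z_e$ are Horvitz–Thompson weights [4]. Controlling a sum by counting its dependent terms is classical [1, Chapter 4], [5]. For static triangles, Pagh and Tsourakakis [7] bound the variance through the largest number of triangles on an edge. Examples in which one edge carries many triangles, like ours, are standard in that setting [6].

We claim no novelty for these tools. Our contribution is the observation that the crudest covariance bound, combined with locality in time, proves the theorem of [9] without its additional assumptions.

## 5 Conclusion

The guarantee for STEP follows from writing its output as one sum and counting the terms that can be correlated with a given term. Locality in time gives the exponent $1/4$ for every predictor. Predictions allow a smaller exponent when they reduce the largest weight of a light edge below $m_\delta\sqrt N$.

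## A Missing proofs

**Proof of Lemma 1.** An instance $\Delta=\langle e,f,g\rangle$ can be counted only when $g$ arrives, and neither $e$ nor $f$ has expired by then. It therefore contributes $p^{-\ell}$ if both were stored, and $0$ otherwise. This contribution equals $Z_eZ_f$. The two factors are independent, have mean $1$, and lie in $[0,1/p]$. ∎

**Proof of Lemma 2.** By Lemma 1, all $\Delta,\Delta'\in\mathcal T_i$, equal or not, satisfy

$$
\operatorname{Cov}(Y_\Delta,Y_{\Delta'})\le\mathbb E[Y_\Delta Y_{\Delta'}]\le p^{-2}\,\mathbb E[Y_\Delta]=p^{-2}.
$$

Fix $\Delta=\langle e,f,g\rangle$. Unless $\Delta'$ contains a light edge from $\{e,f\}$, the two variables depend on disjoint sets of coins and their covariance is zero. This leaves at most $\min\{2\rho,N_i\}$ choices of $\Delta'$. Summing over ordered pairs gives

$$
\operatorname{Var}[c_i]\le p^{-2}N_i\min\{2\rho,N_i\}.
$$

An instance containing a given edge of timestamp $t$ is determined by its other two edges. These are among the at most $2m_\delta$ edges in $[t-\delta,t+\delta]$, so $\rho\le\binom{2m_\delta}{2}\le2m_\delta^2$. Hence $\min\{2\rho,N_i\}$ is at most $2\rho$, and also at most $\sqrt{2\rho N_i}\le2m_\delta\sqrt{N_i}$. ∎

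**Proof of Theorem 1.** Either alternative in (2) gives $\min\{\rho,m_\delta\sqrt{N_i}\}\le m_\delta N_i^{2\gamma}$. For $p\ge p_\gamma$, the two lemmas and Chebyshev's inequality yield

$$
\mathbb P\big[|c_i-N_i|\ge\varepsilon N_i\big]
\le\frac{\operatorname{Var}[c_i]}{\varepsilon^2N_i^2}
\le\frac{2m_\delta}{p^2\varepsilon^2N_i^{1-2\gamma}}
\le\frac2{49}.
$$

A union bound over the eight types gives $16/49<1/3$, which proves (a).

At any step, at most $m_\delta$ edges have arrived and not expired. At most $K$ of them are heavy, and each light one is stored with probability $p$. The expected memory is thus at most $pm_\delta+K$. Since $p_\gamma m_\delta=7M_\gamma$, statement (b) holds whenever $K=O(M_\gamma)$.

Finally, as $\gamma\to1/2$ on a given stream, $M_\gamma$ tends to $m_\delta^{3/2}/\varepsilon$, which exceeds $K=o(m_\delta)$. So some $\gamma\in[\frac14,\frac12)$ has $K\le M_\gamma$, and this $\gamma$ satisfies both (a) and (b). ∎

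**Proof of Proposition 1.** An *$(a,s)$-block of type $i$* uses three new vertices. It consists of $a$ copies of the first edge of $T_i$, then $s$ copies of the second, then $s$ copies of the third, all within time $\delta$. It contains $as^2$ instances, all of type $i$. We place different blocks more than $\delta$ apart.

(i) Take one $(1,s)$-block of each type, and let $K=1$. Then $m_\delta=2s+1$ and every $N_i$ equals $s^2$. Set $p$ equal to the threshold, which is $O(s^{2\gamma-1/2})$ and tends to $0$ as $s\to\infty$. Only one edge is heavy, so some block, say of type $i$, starts with a light edge. With probability $1-p\to1$ that edge is not stored, and then $c_i=0$.

(ii) Let $K\ge2$ and $s=K^2$. Take one $(K,s)$-block, and add $(1,1)$-blocks until every type has exactly $N$ instances, where $N\ge Ks^2$ is arbitrary. Then $m_\delta=K+2K^2$, so $K=o(m_\delta)$ as $K\to\infty$.

The first $K$ edges of the large block have weight $s^2$, and every other edge has weight at most $Ks<s^2$. These $K$ edges are therefore the heavy ones, and STEP holds them all at once. For each $K$, choosing $N$ large enough makes $M_\gamma\le1$, while the memory at that step is at least $K$. ∎
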